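\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}
\title[The Sharp Threshold for Sparse Quadratic Systems]{The Sharp Sampling Threshold for Sparse Quadratic Systems with Full-Rank Gaussian Matrices}
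\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 94A12, 68Q17, 15A29}
\keywords{Quadratic system, sparse signals, phase transition, query complexity, initialization.}

\begin{abstract}
An $s$-sparse signal in $\R^n$ is determined by about $s$ quadratic equations with Gaussian matrices, but the known efficient solvers are guaranteed to work only with a large multiple of $\min\{s^2\log n,n\}$ equations. We find the exact threshold for matrix-free solvers when $s$ is proportional to $n$. If the entries of the signal have law $\pi$, the threshold is $m=\alpha^*(\pi)n$, where $\alpha^*(\pi)\in[1/2,1)$ is given by a one-dimensional formula. Above it, a two-stage algorithm converges linearly to the signal after an initialization that evaluates $O(n\log n)$ linear functionals of the matrices. Below it, every algorithm that evaluates $o(n^2)$ linear functionals fails, even with adaptive queries, unlimited computation and noiseless data. No complexity assumption is used. We also find the exact number of equations needed for an initial estimate of any prescribed accuracy. For $s=o(n)$, every fixed sparse signal is recovered from $(1/2+\varepsilon)n$ equations, and a low-degree lower bound matches the constant $1/2$ when $s\gg\sqrt n$.
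\end{abstract}
\maketitle

\section{Introduction}
\subsection{Problem setup}
Let $A_1,\dots,A_m\in\R^{n\times n}$ have independent standard normal entries. We study the reconstruction, up to sign, of a vector $x\in\R^n$ with $s$ nonzero entries from
\begin{equation}\label{eq:prob}
y_l=x^\top A_lx,\qquad l=1,\dots,m.
\end{equation}
This is the basic random model for quadratic inverse problems whose measurement matrices have full rank.

Wen, Hu and Huang \cite{WHH} showed that $2s$ generic equations determine all $s$-sparse real signals. They also gave a Gauss--Newton method that converges from a good starting point with $O(s\log n)$ equations. Their starting point requires $O(s^2\log n)$ equations, and they single out initialization as the remaining obstacle. Once $s\ge\sqrt n$, this guarantee asks for more equations than there are unknowns. Yet their phase transition experiments, in which $s$ is a fixed fraction of $n$, show recovery at low sparsity as soon as $m/n$ exceeds about $0.5$.

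Two questions arise. 1) Where exactly is the transition for the best possible iterative solver? 2) How many equations does a starting point of given accuracy cost? We answer both, for all algorithms that access the matrices through $o(n^2)$ linear functionals.

\subsection{Related work and contributions}
Without sparsity, Wirtinger flow solves Gaussian quadratic systems from $Cn$ equations \cite{HGD}. With sparsity, $Cs^2\log n$ equations suffice \cite{CNL,WHH}. Combining the usual convex penalties cannot beat the order $\min\{s^2,n\}$ \cite{Oymak}, and Cosse \cite{Cosse} gave overlap gap evidence of hardness for $m=o(s^2)$. These results do not identify a constant.

Constants have been predicted by methods of statistical physics. The closest work is that of Sch\"ulke, Schniter and Zdeborov\'a \cite{SSZ}, who derived without proof the message passing phase diagram for sensing a nonsymmetric low-rank matrix with sparse factors. Our formula is of the type they predict. For gradient descent without sparsity, Kamali and Urbani \cite{KU} estimate a threshold near $2.28n$. Rigorous sharp analyses are available for phase retrieval (see, e.g., \cite{CSX}) and for matrix sensing with $m\asymp n^2$ \cite{BMN,XMZK}. They do not cover \eqref{eq:prob} with $m\asymp n$.

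As for lower bounds, message passing is optimal in several related models among first-order methods with a bounded number of iterations \cite{CMW,MW}. Query lower bounds for planted problems appear in \cite{SER,RWYZ}. They concern the order of the number of queries and do not locate a sampling threshold.

We prove the following.
\begin{itemize}
\item[(i)] At linear sparsity, exact recovery is possible above an explicit ratio $\alpha^*(\pi)<1$. The initialization runs in time linear in the size of the input.
\item[(ii)] Below $\alpha^*(\pi)$, recovery with $o(n^2)$ queries is impossible. In particular, no use of $o(n)$ gradients, Jacobian--vector products or Hessian--vector products can succeed. The two bounds also match at every intermediate accuracy.
\item[(iii)] For $s=o(n)$, any ratio above $1/2$ suffices for every fixed signal. Below $1/2$, polynomials of degree $o(s^2/n)$ in all of the data cannot even detect a random sparse signal.
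\end{itemize}

The main new argument is the proof of (ii). We reveal all coordinates of $x$ but one, and show that the answered queries still carry no more information on the last coordinate than a scalar Gaussian channel of explicit strength. A random stopping rule, modeled on the noisy thresholds of differential privacy \cite{DR}, turns this local statement into a barrier. The algorithm in (i) follows the principle that denoising determines sensing thresholds \cite{DJM}. It uses Gaussian conditioning \cite{Bolt}, orthogonalization as in \cite{MW}, the denoiser of Montanari and Venkataramanan \cite{MV}, and relaxed hard thresholding \cite{JTK}. The calculation in (iii) follows those for sparse PCA and sparse phase retrieval \cite{DKWB,AV}.

\subsection{Notation}
We write $\norm\cdot$ for the Euclidean or operator norm, and $\norm\cdot_F$ for the Frobenius norm of a matrix or of a tuple of matrices. Put
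\[
\dist(z,x)=\min_\pm\norm{z\pm x},\qquad \cor(z,x)=\frac{\ip zx^2}{\norm z^2\norm x^2}.
\]
The map $\mathcal H_k$ keeps $k$ entries of largest modulus and sets the others to zero. Limits are taken as $n\to\infty$. ``With high probability'' means with probability tending to one, and $o_P,O_P$ denote orders in probability.

Let $\Sym_n$ be the Euclidean space of symmetric matrices. The antisymmetric parts of the $A_l$ are independent of $x$, $y$ and the symmetric parts, so we treat them as free randomness. Thus from now on the $A_l$ are independent standard Gaussian elements of $\Sym_n$, with off-diagonal variance $1/2$. For $Q=(Q_1,\dots,Q_m)\in\Sym_n^m$ we write
\[
Q(Z)=(\ip{Q_l}Z)_{l\le m},\qquad Q^*(r)=\sum_lr_lQ_l .
\]
When $m=O(n)$, a net argument gives, with high probability,
\begin{equation}\label{eq:inj}
\sup_{\norm u=\norm v=1}\norm{A(uv^\top)}=O(\sqrt n).
\end{equation}
By \emph{Gaussian conditioning} we mean the following fact. Suppose linear functionals of a standard Gaussian vector are revealed one at a time, each chosen from the earlier values and independent randomness. Then the component orthogonal to all of them remains conditionally standard Gaussian.

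\subsection{Organization}
Section \ref{sec:2} defines the threshold and states the main results. Section \ref{sec:3} describes the algorithms, and Section \ref{sec:4} gives their guarantees. Section \ref{sec:5} discusses what remains open. The longer proofs are collected in Section \ref{sec:6}.

\section{Sample threshold for sparse quadratic systems}\label{sec:2}
\subsection{Terminology from query complexity and estimation}
\begin{definition}
A \emph{$K$-query algorithm} receives $y$ and a random seed. For $k=1,\dots,K$ it chooses $Q^k\in\Sym_n^m$ and is told $a_k=\sum_l\ip{Q^k_l}{A_l}$. It then outputs a nonzero vector $\hat x$. Each choice is an arbitrary measurable function of the information received so far.
\end{definition}

Evaluating $A(uv^\top)$ costs $m$ queries. Evaluating $A^*(r)u$, or the diagonal of $A^*(r)$, costs $n$ queries. Hence one step of the power method, of thresholded Wirtinger flow or of message passing costs $O(n)$ queries. So does one conjugate gradient step inside a Gauss--Newton iteration. A budget of $o(n^2)$ allows $o(n)$ such steps, with unlimited computation between them.

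Call a law $\pi=(1-\rho)\delta_0+\rho\nu$ on $\R$ \emph{admissible} if $0<\rho<1$, if $\nu$ is symmetric, sub-Gaussian and has a density, and if $\pi$ has variance one. Gaussian nonzero entries, as in the experiments of \cite{WHH}, are an example. For independent $\xi\sim\pi$ and $g\sim\mathcal N(0,1)$, let
\[
q(\gamma)=\E\big[\E[\xi\mid\sqrt\gamma\,\xi+g]^2\big],\qquad\gamma>0 .
\]
Thus $1-q$ is the minimum mean square error of a scalar Gaussian channel. The function $q$ is continuous and increases strictly from $0$ to $1$. It satisfies $q(\gamma)\ge\gamma/(1+\gamma)$, and $q(\gamma)/\gamma\to1$ as $\gamma\to0$ \cite{GWSV}. For $0<p<1$ define
\begin{equation}\label{eq:alpha}
\Psi(\gamma)=\frac{\gamma\,(1-q(\gamma)^2)}{2q(\gamma)},\qquad
\alpha_\pi(p)=\sup_{q(\gamma)\le p}\Psi(\gamma),\qquad
\alpha^*(\pi)=\sup_{\gamma>0}\Psi(\gamma).
\end{equation}

\begin{lemma}\label{lem:bounds}
We have $\alpha_\pi(p)\ge1/2$ for every $p$, and $\rho\le\alpha^*(\pi)<1$. Moreover $\alpha^*(\pi)\le\frac12+O(\rho\log(e/\rho))$, uniformly in $\nu$.
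\end{lemma}
\begin{proof}
The first claim holds because $\Psi(0+)=1/2$. Put $\beta=\sup_\gamma\gamma(1-q(\gamma))$. Since $2\Psi=\gamma(1-q)+\gamma(1-q)/q$ and the last term is at most $1$, we have $\beta\le\alpha^*(\pi)\le(1+\beta)/2$.

By \cite{WV}, $\limsup_{\gamma\to\infty}\gamma(1-q(\gamma))$ is at least the information dimension of $\pi$, which is $\rho$. Estimating $\xi$ by soft thresholding gives
$\beta\le\inf_{t\ge0}\{\rho(1+t^2)+(1-\rho)\E(|g|-t)_+^2\}$.
This infimum is less than $1$ and is $O(\rho\log(e/\rho))$.
\end{proof}

\subsection{Main results}
In Theorems \ref{thm:main}, \ref{thm:lower} and \ref{thm:init}, the entries of $x$ are independent with an admissible law $\pi$, the signal is independent of $A$, and $m/n\to\alpha\in(0,\infty)$. Algorithms may depend on $\pi$ and $\alpha$.

\begin{theorem}\label{thm:main}
{\rm(a)} If $\alpha>\alpha^*(\pi)$, there is $c>0$ such that, with high probability, Algorithms \ref{alg:init} and \ref{alg:ref} produce iterates with
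\[
\dist(x^k,x)\le(1-c)^k\norm x\qquad\text{for all }k\ge0.
\]
Computing $x^k$ takes $O(n(\log n+k))$ queries and $O(mn^2(1+k))$ operations.

{\rm(b)} If $\alpha<\alpha^*(\pi)$, there is $c>0$ such that every algorithm with $o(n^2)$ queries has $\dist(\hat x,x)\ge c\norm x$ with high probability.
\end{theorem}

Operations are counted in real arithmetic, with Gaussian sampling and the evaluation of fixed scalar functions at unit cost. Part (b) follows from a finer statement, whose converse is Theorem \ref{thm:init}.

\begin{theorem}\label{thm:lower}
If $0<p<1$ and $\alpha<\alpha_\pi(p)$, then every algorithm with $o(n^2)$ queries satisfies $\Pp(\cor(\hat x,x)\ge p)\to0$.
\end{theorem}

In particular, for $\alpha<1/2$ every such output is asymptotically orthogonal to $x$, however small $\rho$ is. By contrast, about $2\rho n$ equations determine $x$ \cite{WHH}.

\begin{remark}
The budget $o(n^2)$ cannot be enlarged to $O(n^2)$. With $n(n+1)/2$ queries one can read $A^*(y)$ and maximize its quadratic form over $\lceil2\rho n\rceil$-sparse unit vectors by exhaustive search. By \eqref{eq:spike} below and a net argument, the maximizer has correlation $1-O(\sqrt{\rho\log(e/\rho)/\alpha})$. For fixed $\alpha<1/2$ and $p<1$, this exceeds $p$ when $\rho$ is small.
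\end{remark}

The constant $1/2$ persists at sublinear sparsity. There the upper bound needs no prior, and we have a lower bound for statistics that read all of the data.

\begin{theorem}\label{thm:half}
{\rm(a)} Let $s=o(n)$ and $m/n\to\alpha>1/2$. There is an algorithm for which the conclusion of Theorem \ref{thm:main}{\rm(a)} holds for every deterministic sequence of nonzero $s$-sparse signals.

{\rm(b)} Let $x$ be uniform on the unit sphere of a uniformly random set of $s$ coordinates. Let $\E_0$ refer to the null model in which $y\sim\mathcal N(0,I_m)$ is independent of $A$. If $m\le(1/2-\varepsilon)n$ with $\varepsilon>0$, then every polynomial $F(A,y)$ of degree at most $\varepsilon s^2/(6n)$ satisfies
\[
|\E F|\le\varepsilon^{-1/2}(\E_0F^2)^{1/2}.
\]
\end{theorem}

Thus no such polynomial separates the two models by an unbounded number of standard deviations.

\section{Algorithms}\label{sec:3}
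\subsection{Initialization}
In this subsection divide $y$ by $n$, so that $y=A(X)$ with $X=xx^\top/n$. The usual spectral matrix $A^*(y)/m$ is close to $X+W/\sqrt m$, where $W$ is standard Gaussian in $\Sym_n$. Suppose we know a subspace of bounded dimension at distance $d$ from $X$. We will see that the same equations then give a matrix close to $X+dW/\sqrt m$. Denoising it reduces $d$, and the process can be repeated.

For $\lambda>1$ put $\gamma_0=\lambda^2-1$ and $\gamma_{j+1}=\lambda^2q(\gamma_j)$. This sequence is nondecreasing because $q(\gamma)\ge\gamma/(1+\gamma)$, and it is bounded by $\lambda^2$. Let $\gamma_\lambda>0$ be its limit and $q_\lambda=q(\gamma_\lambda)$. Since $\gamma_\lambda=\lambda^2q_\lambda$,
\begin{equation}\label{eq:fix}
1-q_\lambda^2=2\Psi(\gamma_\lambda)/\lambda^2.
\end{equation}

Given a symmetric matrix $Y$, let $u^0$ be a leading eigenvector of norm $\sqrt n$. For odd, smooth, compactly supported functions $f_j$ acting entrywise, set
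\begin{equation}\label{eq:amp}
u^{j+1}=Yf_j(u^j)-\Big(\frac1n\sum_if_j'(u^j_i)\Big)f_{j-1}(u^{j-1}),\qquad f_{-1}(u^{-1}):=u^0/\lambda .
\end{equation}
A \emph{denoiser} $\mathsf D(Y)$ returns $f_J(u^J)/\norm{f_J(u^J)}$ for a fixed $J$.

\begin{lemma}\label{lem:den}
Let $\lambda>1$ and $p'<q_\lambda$, and let $W$ be standard Gaussian in $\Sym_n$ and independent of $x$. There are a denoiser $\mathsf D$ and $\eta>0$ such that, with high probability, every symmetric $Y$ with $\norm{Y-\lambda X-\sqrt{2/n}\,W}\le\eta$ satisfies $\cor(\mathsf D(Y),x)\ge p'$. This remains true if $u^0$ is computed with relative error at most $\eta$.
\end{lemma}

Suppose $\alpha>\alpha_\pi(p)$, and fix $\alpha'$ strictly between these two numbers. Define
\[
e_0=1,\qquad e_{t+1}=\max\{\alpha'e_t/\alpha,\ 1-p^2\},\qquad\lambda_t=\sqrt{2\alpha/e_t}>1 .
\]
Let $T$ be the first index with $e_T=1-p^2$. By \eqref{eq:fix}, either $q_{\lambda_t}>p$ or $1-q_{\lambda_t}^2\le\alpha_\pi(p)e_t/\alpha$. In both cases $q_{\lambda_t}>\sqrt{1-e_{t+1}}$. Let $\mathsf D_t$ be the denoiser of Lemma \ref{lem:den} for $\lambda=\lambda_t$ and $p'=\sqrt{1-e_{t+1}}$.

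\begin{algorithm}[H]
\caption{Initialization}\label{alg:init}
\begin{algorithmic}[1]
\STATE Put $\delta=(1-p)/3$. Set aside disjoint batches $B_0,\dots,B_{T-1}$ of $\lceil\sqrt n\rceil$ equations. Below, the operator $A$, the vector $y$ and the number $m$ refer to the remaining equations.
\FOR{$t=0,\dots,T-1$}
\STATE Let $P_t$ project $\Sym_n$ orthogonally onto $\cK_t=\spn\{z_jz_j^\top:1\le j\le t\}$. Put $\widehat X_t=P_t\big(|B_t|^{-1}\sum_{l\in B_t}y_lA_l\big)$.
\STATE If $1-\norm{\widehat X_t}_F^2\le\delta^2$, return a leading unit eigenvector of $\widehat X_t$.
\STATE Choose a unit vector $r_t\perp r_0,\dots,r_{t-1}$ such that $\spn\{r_0,\dots,r_t\}$ contains $y$ and $A(\cK_t)$.
\STATE Put
\[
\hat\theta_t=\frac{\ip{r_t}{y-A(\widehat X_t)}}{\sqrt m\,(1-\norm{\widehat X_t}_F^2)},\quad
Y_t=\frac{(I-P_t)A^*(r_t)}{\sqrt m}+\hat\theta_t\widehat X_t,\quad
\Theta_t=\sum_{j\le t}\hat\theta_j^2 .
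\]
\STATE Draw a fresh standard Gaussian $W_t'\in\Sym_n$, and put
\[
\overline Y_t=\frac1{\Theta_t}\sum_{j\le t}\hat\theta_jY_j+\sqrt{\frac{(e_t-1/\Theta_t)_+}m}\,W_t',\qquad z_{t+1}=\mathsf D_t(\lambda_t\overline Y_t).
\]
\ENDFOR
\STATE Return $z_T$.
\end{algorithmic}
\end{algorithm}

\subsection{Refinement}
The number of equations may be only slightly larger than $s$, so a restricted isometry property of order $2s$ is not available. Near $x$, however, thresholding can discard only a few true coordinates. It therefore suffices to keep slightly more than $s$ entries. In the original scale \eqref{eq:prob}, let $f(z)=\frac1{2m}\norm{A(zz^\top)-y}^2$.

\begin{algorithm}[H]
\caption{Refinement}\label{alg:ref}
\begin{algorithmic}[1]
\STATE Given a unit vector $\hat z$ and constants $\eta,\mu>0$, put $\phi=(\norm y^2/m)^{1/4}$, $x^0=\phi\hat z$ and $s'=\lceil(\rho+\eta)n\rceil$.
\FOR{$k=0,1,\dots$}
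\STATE $v^k=\mathcal H_{s'}(x^k)$ and $x^{k+1}=v^k-\mu\phi^{-2}\nabla f(v^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence guarantee}\label{sec:4}
\begin{theorem}\label{thm:init}
If $0<p<1$ and $\alpha>\alpha_\pi(p)$, then with high probability the output $\hat z$ of Algorithm \ref{alg:init} satisfies $\cor(\hat z,x)\ge p$. It can be computed with $O(n\log n)$ queries and $O(mn^2)$ operations.
\end{theorem}

\begin{theorem}\label{thm:ref}
Let $x=x(n)\ne0$ be deterministic with $s$ nonzero entries, where $s/n\to\rho\in[0,1)$ and $m/n\to\alpha>\rho$. Suppose that
\begin{equation}\label{eq:small}
\limsup_{n\to\infty}\frac1n\#\{i:0<|x_i|\le a\norm x/\sqrt n\}\le\kappa(a),\qquad\text{where }\kappa(0+)=0 .
\end{equation}
There are $\eta,\mu,\delta_0,c\in(0,1)$, depending only on $\alpha,\rho,\kappa$, such that the following holds with high probability. From every $x^0$ with $\dist(x^0,x)\le\delta_0\norm x$, the iteration of Algorithm \ref{alg:ref} satisfies $\dist(x^k,x)\le(1-c)^k\dist(x^0,x)$ for all $k$.
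\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Lemma \ref{lem:bounds} gives $\alpha>\rho$. The other hypotheses of Theorem \ref{thm:ref} hold by the law of large numbers. Also $\phi/\norm x\to1$ in probability. So Theorem \ref{thm:init}, with $p$ close to $1$, supplies a valid starting point. Theorem \ref{thm:ref} is uniform in $x^0$, so the same equations may be reused. Each refinement step costs $m+n$ queries.

(b) Choose $p<1$ with $\alpha<\alpha_\pi(p)$. Apply Theorem \ref{thm:lower} and the inequality $\dist(\hat x,x)^2\ge(1-\cor(\hat x,x))\norm x^2$.
\end{proof}

\section{Conclusion}\label{sec:5}
At linear sparsity, $\alpha_\pi(p)n$ equations are asymptotically necessary and sufficient for a matrix-free method to reach correlation $p$. The corresponding number for exact recovery is $\alpha^*(\pi)n$. As $\rho\to0$ both tend to $n/2$, so no better initialization of this kind can make the sample size proportional to $s$.

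Theorem \ref{thm:lower} is not a lower bound against all polynomial-time algorithms. For example, it does not cover methods that make unrestricted use of a full Jacobian. Theorem \ref{thm:half}(b) is evidence, and not proof, that such methods do not help when $s$ is well above $\sqrt n$. A low-degree bound at the exact value $\alpha^*(\pi)$ remains open, as does the complex case.

\section{Appendix: Proofs of main results}\label{sec:6}
\subsection{Proof of Theorem \ref{thm:lower}}
Normalize $y=A(X)$ with $X=xx^\top/n$, so that $\norm X_F=1+o_P(1)$. By continuity there is $\bar\gamma$ with $q(\bar\gamma)<p$ and $\Psi(\bar\gamma)>\alpha$. We can therefore fix $\bar q$ such that
\begin{equation}\label{eq:barrier}
q(\bar\gamma)<\bar q<p,\qquad\frac{2\alpha\bar q}{1-\bar q^2}<\bar\gamma .
\end{equation}
We will stop the algorithm when its queries first become aligned with $x$ at level $\bar q$. Up to that time each coordinate has been observed with strength at most $\bar\gamma$. This permits alignment at most $q(\bar\gamma)$, so stopping must be unlikely.

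Normalize $\hat x$ to have unit length, and append the $m$ queries that compute $A(\hat x\hat x^\top)$. By Gram--Schmidt, replacing redundant queries by new ones, we may assume that $Q^1,\dots,Q^K$ are orthonormal. We still have $\epsilon:=\sqrt K/n\to0$.

For $Z\in\Sym_n$ let $V_k(Z)$ be the $m\times k$ matrix with columns $Q^1(Z),\dots,Q^k(Z)$. Bessel's inequality gives $\norm{V_k(Z)}\le\norm Z_F$. Define
\[
\widehat A_k=\sum_{j\le k}a_jQ^j,\qquad
\Sigma_k=\norm X_F^2I-V_k(X)V_k(X)^\top,\qquad
w_k=\Sigma_k^{-1}(y-\widehat A_k(X)),
\]
the last one when $\Sigma_k\succ0$. Put $b_k=Q^k(X)$. Given $x$ and the past, and provided $\Sigma_k\succ0$, Gaussian conditioning gives
\begin{equation}\label{eq:step}
a_k\sim\mathcal N\big(\ip{w_{k-1}}{b_k},\ 1-b_k^\top\Sigma_{k-1}^{-1}b_k\big).
\end{equation}
These are the same conditional laws as for nonadaptive queries. Multiplying them, we find the log-density of $(y,a_1,\dots,a_k)$ given $x$ and the seed. On $\{\Sigma_k\succ0\}$, and up to a term free of $x$, it is
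\begin{equation}\label{eq:lik}
-\tfrac12\log\det\Sigma_k-\tfrac12(y-\widehat A_k(X))^\top\Sigma_k^{-1}(y-\widehat A_k(X)).
\end{equation}

\subsubsection*{The stopping rule}
Define the $n\times n$ matrices
\[
M_k=\sum_{j\le k}\sum_{l\le m}(Q_l^j)^2,\qquad R_k=M_k(M_k+\epsilon nI)^{-1}.
\]
They depend only on the span of the queries, and they increase with that span. We have $\tr M_k=k$, $0\preceq R_k\preceq I$ and $\tr R_k\le\epsilon n$. The sequence
\[
G_k=\max\Big\{\frac{x^\top R_kx}n-\bar q,\ \ \norm{V_k(X)}^2-1+(1-\bar q)^2\Big\}
\]
is nondecreasing. Let $\omega$ be an independent exponential variable of mean one, and put
\[
H_k=\sum_{j=1}^k\exp(n^{1/4}G_j),\qquad\tau=\max\{0\le k\le K:H_k\le\omega\}.
\]
Then
\begin{equation}\label{eq:stop}
G_\tau\le o_P(1),\qquad\text{and}\qquad G_{\tau+1}\ge-o_P(1)\ \text{ on }\ \cE:=\{\tau<K\}.
\end{equation}
The appended queries give $M_K\succeq m\hat x\hat x^\top$, and hence $G_K\ge\cor(\hat x,x)-\bar q-o_P(1)$. It therefore suffices to prove that $\Pp(\cE)\to0$.

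Let $\cT$ be the $\sigma$-field generated by the seed, $y$, $\tau$ and $a_1,\dots,a_\tau$. On $\cE$ it also determines $Q^{\tau+1}$. The log-likelihood of $x$ given $\cT$ is \eqref{eq:lik} at $k=\tau$, plus
\begin{equation}\label{eq:haz}
-H_\tau+\mathbf 1_{\cE}\log\big(1-\exp(-e^{n^{1/4}G_{\tau+1}})\big).
\end{equation}
With $c_0=(1-\bar q)^2/2$, \eqref{eq:stop} shows that $\Sigma_\tau\succeq c_0I$ with high probability. In the next two lemmas a missing subscript means $k=\tau$.

\begin{lemma}\label{lem:mart}
We have $\norm w^2=\tr\Sigma^{-1}+O_P(\sqrt n)$ and $\norm{\widehat A}_F=o_P(n)$.
\end{lemma}
\begin{proof}
Condition on $x$ with $c_0\le\norm X_F^2\le2$. Freeze the process just before the first query for which $\Sigma_k\succeq c_0I$ fails, and put $a_k=0$, $b_k=0$ from then on. This rule is predictable, and with high probability it changes nothing up to time $\tau$.

Since $\Sigma_k=\Sigma_{k-1}-b_kb_k^\top$, we have
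\[
w_k-w_{k-1}=-\Sigma_k^{-1}b_k\,(a_k-\ip{w_{k-1}}{b_k}).
\]
By \eqref{eq:step} and the Sherman--Morrison formula, this increment is conditionally $\mathcal N(0,N_k)$ with $N_k=\Sigma_k^{-1}-\Sigma_{k-1}^{-1}$. The same holds for $k=0$ with $w_{-1}=0$ and $N_0=\Sigma_0^{-1}$. Thus $w_k$ is a martingale, $\sum_kN_k\preceq I/c_0$, and $\E\norm{w_K}^2\le m/c_0$.

For predictable $B_k\succeq0$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\sum_kw_{k-1}^\top B_kw_{k-1}\le\E\,w_K^\top\Big(\sum_kB_k\Big)w_K .
\end{equation}
The centered martingale $\norm{w_k}^2-\tr\Sigma_k^{-1}$ therefore has final variance
\[
\E\sum_k\big(4w_{k-1}^\top N_kw_{k-1}+2\tr N_k^2\big)\le6m/c_0^2 .
\]
Doob's inequality proves the first claim. Since $\sum_kb_kb_k^\top\preceq2I$, \eqref{eq:step} and \eqref{eq:jensen} give $\E\sum_ka_k^2\le K+2m/c_0=o(n^2)$. This proves the second.
\end{proof}

Let $i$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and let $x_{-i}$ denote the other coordinates. Let $\Lambda(t)$ be the log-likelihood, given $\cT$, of the vector obtained from $x$ by replacing $x_i$ with $t$.

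\begin{lemma}\label{lem:quad}
There are $\sigma$ and $\gamma$, measurable with respect to $(\cT,i,x_{-i})$, such that $\gamma\le\bar\gamma$ with high probability and, for every fixed $L$,
\[
\sup_{|t|\le L}\big|\Lambda(t)-\Lambda(0)-\sigma t+\gamma t^2/2\big|=o_P(1).
\]
In particular, $\Lambda$ is well defined on $[-L,L]$ with high probability.
\end{lemma}
\begin{proof}
\emph{Step 1: expansion.} Let $\mathbf e_i$ be the $i$th basis vector. Replacing $x$ by $x+t\mathbf e_i$ adds to $X$ the matrix
\[
\Delta=tD_i+t^2E_i,\qquad D_i=(x\mathbf e_i^\top+\mathbf e_ix^\top)/n,\qquad E_i=\mathbf e_i\mathbf e_i^\top/n .
\]
All estimates below are uniform for bounded $t$. For every $B\in\Sym_n^m$,
\[
\sum_i\norm{B(D_i)}^2\le4\norm x^2\norm B_F^2/n^2,\qquad\sum_i\norm{B(E_i)}^2\le\norm B_F^2/n^2 .
\]
So if $B$ does not depend on $i$ and $\norm B_F=o_P(n)$, then
\begin{equation}\label{eq:avg}
\norm{B(D_i)}=o_P(1),\qquad\norm{B(E_i)}=o_P(n^{-1/2}).
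\end{equation}
Summing the two inequalities over the queries gives the same estimates for $\norm{V(D_i)}_F$ and $\norm{V(E_i)}_F$.

Write $V_X=V(X)$, $U=V(\Delta)$ and $\zeta=V(D_i)^\top w$. We have $\norm w=O_P(\sqrt n)$ and $\norm{D_i}_F=O_P(n^{-1/2})$. Hence $\norm\zeta=O_P(1)$ and $U^\top w=t\zeta+o_P(1)$. Estimate \eqref{eq:avg} applies to $\widehat A$. It also applies to $B'=\sum_j(V_X^\top w)_jQ^j$, which satisfies $B'(\Delta)=UV_X^\top w$.

The new covariance $\Sigma'$ obeys
\[
\Sigma'-\Sigma=\chi I-V_XU^\top-UV_X^\top-UU^\top,
\]
where $\chi=(\norm{x+t\mathbf e_i}^4-\norm x^4)/n^2=O_P(1/n)$. Thus $\norm{\Sigma'-\Sigma}_F=o_P(1)$, and $\Sigma'$ is positive definite with high probability.

Write $\equiv$ for equality up to $o_P(1)$ and a term linear in $t$. Since $\norm{V_X}_F\norm{V(E_i)}_F=o_P(1)$,
\[
\log\det\Sigma'-\log\det\Sigma\equiv\tr\big(\Sigma^{-1}(\Sigma'-\Sigma)\big)\equiv\chi\tr\Sigma^{-1}.
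\]
The new residual is $r'=\Sigma w-\widehat A(\Delta)$. Completing the square gives
\begin{multline*}
r'^\top\Sigma'^{-1}r'-w^\top\Sigma w=-2w^\top\widehat A(\Delta)-w^\top(\Sigma'-\Sigma)w\\
+(r'-\Sigma'w)^\top\Sigma'^{-1}(r'-\Sigma'w).
\end{multline*}
By \eqref{eq:avg}, the first term on the right is $\equiv0$. The second equals
\[
-\chi\norm w^2+2w^\top B'(\Delta)+\norm{U^\top w}^2\equiv-\chi\norm w^2+t^2\norm\zeta^2 .
\]
For the third, note that
\[
r'-\Sigma'w=-\widehat A(\Delta)-\chi w+V_XU^\top w+B'(\Delta)+UU^\top w=tV_X\zeta+o_P(1).
\]
The terms containing $\chi$ cancel up to $o_P(1)$ by Lemma \ref{lem:mart}. So the change in \eqref{eq:lik} is $\equiv-\gamma't^2/2$, where
\[
\gamma'=\norm\zeta^2+\zeta^\top V_X^\top\Sigma^{-1}V_X\zeta=\zeta^\top\Omega^{-1}\zeta,\qquad\Omega=I-V_X^\top V_X/\norm X_F^2 .
\]
Here $\norm{\Omega^{-1}}=O_P(1)$.

Each $G_j$ changes by $O_P(n^{-1/2})$, uniformly in $j$. Also $H_\tau\le\omega$, and $a\mapsto\log(1-\exp(-e^a))$ is $1$-Lipschitz. Hence \eqref{eq:haz} changes by $o_P(1)$.

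As $x_i$ is tight, $\Lambda$ is uniformly within $o_P(1)$ of a quadratic on each fixed interval, with leading coefficient $-\gamma'/2$. Take
\[
\sigma=\tfrac12(\Lambda(1)-\Lambda(-1)),\qquad\gamma=2\Lambda(0)-\Lambda(1)-\Lambda(-1),
\]
or zero if these are undefined. They have the required measurability, and $\gamma=\gamma'+o_P(1)$.

\emph{Step 2: the curvature.} Put $u=Rx$. By \eqref{eq:stop} and the definition of $R$,
\begin{equation}\label{eq:u}
\norm u^2/n\le\bar q+o_P(1),\qquad(x-u)^\top M(x-u)\le\epsilon n\norm x^2 .
\end{equation}
Let $D_i^u=(u\mathbf e_i^\top+\mathbf e_iu^\top)/n$, and let $\widetilde D$ be its component orthogonal to $X$. We have $\ip{D_i^u}X=O_P(1/n)$ and
\[
\sum_i\norm{V(D_i-D_i^u)}_F^2=4n^{-2}(x-u)^\top M(x-u)=o_P(1).
\]
Therefore $\zeta=V(\widetilde D)^\top w+o_P(1)$.

For $\beta\in\R^\tau$, apply Bessel's inequality with the orthogonal pair $X,\widetilde D$ to each matrix of the tuple $\sum_j\beta_jQ^j$. Summing gives $\norm{V(\widetilde D)\beta}^2\le\norm{\widetilde D}_F^2\,\beta^\top\Omega\beta$. That is, $\norm{V(\widetilde D)\Omega^{-1/2}}\le\norm{\widetilde D}_F$. Since $\norm{\widetilde D}_F^2\le2(\norm u^2+u_i^2)/n^2$, we obtain
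\begin{equation}\label{eq:curv}
\gamma'\le\norm{\widetilde D}_F^2\norm w^2+o_P(1)\le\frac{2\bar q}n\tr\Sigma^{-1}+o_P(1).
\end{equation}

Finally let $V_0=V(uu^\top/n)$. By \eqref{eq:u}, $\norm{V_0}\le\bar q+o_P(1)$ and
\[
\norm{V_X-V_0}_F^2\le n^{-2}\norm{x+u}^2(x-u)^\top M(x-u)=o_P(n).
\]
Thus $\Sigma$ is within $o_P(\sqrt n)$, in Frobenius norm, of the matrix $\norm X_F^2I-V_0V_0^\top\succeq(1-\bar q^2-o_P(1))I$. Both matrices have inverses of norm $O_P(1)$, so $\tr\Sigma^{-1}\le m/(1-\bar q^2)+o_P(n)$. Now \eqref{eq:curv} and \eqref{eq:barrier} complete the proof.
\end{proof}

Suppose, for a contradiction, that $\Pp(\cE)$ is bounded away from zero along a subsequence. We restrict to that subsequence. For a constant $L$ put
\[
\tilde x_j=x_j\mathbf 1_{|x_j|\le L},\qquad\tilde v_j=\E[\tilde x_j\mid\cT,x_1,\dots,x_{j-1}],\qquad h=\tilde x-\tilde v,\qquad v=x-h .
\]

\begin{lemma}\label{lem:channel}
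If $L$ is large enough, then $\limsup\E[\norm v^2/n\mid\cE]<\bar q$.
\end{lemma}
\begin{proof}
Let $\pi_L$ be $\pi$ conditioned on $[-L,L]$. For $a\in\R$ define the probability measure
\[
\pi_{L,a}(dt)=Z(a)^{-1}e^{at-\bar\gamma t^2/2}\pi_L(dt).
\]
With $\sigma,\gamma$ as in Lemma \ref{lem:quad} and an independent $g\sim\mathcal N(0,1)$, put
\[
\Gamma=(\bar\gamma-\gamma)_+,\qquad S=\sigma+\Gamma x_i+\sqrt\Gamma\,g .
\]
Let $\mathcal G$ be generated by $\cT,i,x_{-i},S$ and the event $\{|x_i|\le L\}$. Observing $S$ adds $(S-\sigma)t-\Gamma t^2/2$ to the log-likelihood of $x_i=t$. So on $\{|x_i|\le L\}$, the law of $x_i$ given $\mathcal G$ is within $o_P(1)$ of $\pi_{L,S}$ in total variation.

We now identify the law of $S$. Condition on $\cE\cap\{|x_i|\le L\}\in\mathcal G$. The empirical law of $x$ converges to $\pi$, so the conditional law of $x_i$ tends to $\pi_L$. Let $\varpi$ be any subsequential limit, on $[-\infty,\infty]$, of the conditional law of $S$. Then $\pi_L=\int\pi_{L,a}\,\varpi(da)$, where $\pi_{L,\pm\infty}$ are the point masses at the ends of the support of $\pi_L$. For large $L$ these ends are not atoms of $\pi_L$, so $\varpi$ is carried by $\R$. Comparing densities gives
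\[
\int e^{at}Z(a)^{-1}\varpi(da)=e^{\bar\gamma t^2/2}\qquad\text{for $\pi_L$-almost every }t .
\]
This set of $t$ has positive Lebesgue measure. The left side is finite and analytic in the interior of its convex hull, so the identity holds on an interval. By uniqueness of Laplace transforms, $Z^{-1}\varpi=\mathcal N(0,\bar\gamma)$.

Jensen's inequality now yields
\[
\limsup\E\Big[\frac{\norm{\tilde v}^2}n\,\Big|\,\cE\Big]\le\lim\E\big[\E[\tilde x_i\mid\mathcal G]^2\mid\cE\big]
=\E\,\frac{\big(\int_{-L}^Lt\,e^{\sqrt{\bar\gamma}gt-\bar\gamma t^2/2}\pi(dt)\big)^2}{\int_{-L}^Le^{\sqrt{\bar\gamma}gt-\bar\gamma t^2/2}\pi(dt)} .
\]
By Cauchy--Schwarz the last ratio is at most $\int t^2e^{\sqrt{\bar\gamma}gt-\bar\gamma t^2/2}\pi(dt)$, which has mean one. By dominated convergence, the right side tends to $q(\bar\gamma)<\bar q$ as $L\to\infty$. Finally $v-\tilde v=x-\tilde x$, and $\norm{x-\tilde x}^2/n$ converges in $L^1$ to $\E[\xi^2\mathbf 1_{|\xi|>L}]$. This tends to zero as $L\to\infty$.
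\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $L$ as in Lemma \ref{lem:channel}. Work on $\cE$, and now write $R=R_{\tau+1}$ and $V=V_{\tau+1}$. Both are $\cT$-measurable.

Given $\cT$, the $h_j$ are martingale differences bounded by $2L$. Thus $\E[h^\top Rh\mid\cT]\le4L^2\tr R=o(n)$, and
\begin{equation}\label{eq:one}
\sqrt{x^\top Rx/n}\le\norm v/\sqrt n+o_P(1).
\end{equation}

Let $O$ be $hh^\top$ with its diagonal removed. Using orthogonality of martingale differences twice, we get $\E[\ip ZO^2\mid\cT]\le32L^4\norm Z_F^2$ for every $\cT$-measurable $Z\in\Sym_n$. Hence $\E[\norm{V(O)}_F^2\mid\cT]\le32L^4K=o(n^2)$. The removed diagonal has Frobenius norm at most $4L^2\sqrt n$. It follows that $\norm{V(hh^\top)}=o_P(n)$.

Suppose that $\norm v^2\le\bar qn$. Then $\norm h\ge(1-\sqrt{\bar q}-o_P(1))\sqrt n$ and $\cor(h,x)\ge1-\norm v^2/\norm x^2$. Split $X$ into its projection on $hh^\top$ and a remainder, and apply $\norm{V(Z)}\le\norm Z_F$ to the remainder. This gives
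\begin{equation}\label{eq:two}
\norm{V(X)}^2\le1-\cor(h,x)^2+o_P(1)\le1-(1-\norm v^2/n)^2+o_P(1).
\end{equation}

By \eqref{eq:stop}, one of the two terms defining $G_{\tau+1}$ is at least $-o_P(1)$. In either case, \eqref{eq:one} or \eqref{eq:two} forces $\norm v^2/n\ge\bar q-o_P(1)$ on $\cE$. This contradicts Lemma \ref{lem:channel}. Hence $\Pp(\cE)\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:init}}
We use two published facts. Let $\lambda>1$ and $Y=\lambda xx^\top/n+\sqrt{2/n}\,W$, where $\norm x^2/n\to1$.
\begin{itemize}
\item[(F1)] \cite{BGN} The largest eigenvalue of $Y$ tends to $\lambda+1/\lambda$, and the others lie in $[-2-o_P(1),2+o_P(1)]$. The leading eigenvector has correlation tending to $1-\lambda^{-2}$ with $x$.
\item[(F2)] \cite[Theorem 1]{MV} Suppose the empirical law of $x$ tends to $\pi$, and choose the sign so that $\ip{u^0}x\ge0$. For each fixed $j$, the empirical law of the pairs $(x_i,u_i^j)$ in \eqref{eq:amp} converges, together with its second moments, to the law of $(\xi,\mu_j\xi+\sigma_jg)$. Here $\mu_0^2=1-\lambda^{-2}$, $\sigma_0=1/\lambda$, and
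\[
\mu_{j+1}=\lambda\E[\xi f_j(\mu_j\xi+\sigma_jg)],\qquad\sigma_{j+1}^2=\E[f_j(\mu_j\xi+\sigma_jg)^2].
\]
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:den}]
If each $f_j$ were the posterior mean of $\xi$, the recursion in (F2) would give $\mu_j^2/\sigma_j^2=\gamma_j$, and the output correlation would be $q(\gamma_J)$. Choose $J$ with $q(\gamma_J)>p'$. The posterior means are odd. Approximating them successively in $L^2$ by odd, smooth, compactly supported functions preserves the strict inequality. Oddness makes the sign of $u^0$ irrelevant.

The map $(Y,u^0/\sqrt n)\mapsto f_J(u^J)/\sqrt n$ is Lipschitz on bounded sets, uniformly in $n$, when $Y$ carries the operator norm. By the spectral gap in (F1), a perturbation of $Y$ of size $\eta$ moves the leading unit eigenvector by $O(\eta)$, up to sign. The lemma follows for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:init}]
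Put $Z_t=(I-P_t)X$, $d_t=\norm{Z_t}_F$ and $\cX_t=\cK_t\oplus\R Z_t$. Given $x$, the batch $B_t$ is independent of $\cK_t$, whose dimension is bounded. Hence $\norm{\widehat X_t-P_tX}_F=o_P(1)$.

If the algorithm returns at line 4, then $\norm{\widehat X_t-X}_F\le\delta+o_P(1)$. Its output then has correlation at least $1-2\delta-o_P(1)$, and $1-2\delta>p$. From now on we consider rounds in which it has not returned. In these rounds $d_t\ge\delta-o_P(1)$.

In round $t$, first reveal the restriction of $A$ to $\cX_t$, which determines $r_t$. Then reveal $A^*(r_t)$. By Gaussian conditioning, the component of $A^*(r_t)$ orthogonal to $\cX_t$ is standard Gaussian given the past. Complete it by an independent Gaussian element of $\cX_t$ to a matrix $W_t$. After a return, draw the remaining $W_t$ afresh. Then $W_0,W_1,\dots$ are independent standard Gaussian matrices, independent of $x$, and in Frobenius norm
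\[
\frac{(I-P_t)A^*(r_t)}{\sqrt m}=\theta_tZ_t+\frac{W_t}{\sqrt m}+o_P(1),\qquad\theta_t:=\frac{\ip{r_t}{A(Z_t)}}{\sqrt m\,d_t^2}.
\]

We compute $\theta_t$. The vector $A(Z_t)$ lies in $\spn\{r_0,\dots,r_t\}$, while $A(\cX_{t-1})$ lies in $\spn\{r_0,\dots,r_{t-1}\}$. Gaussian conditioning at the start of round $t$ therefore shows that $\ip{r_t}{A(Z_t)}^2$ is a $\chi^2_{m-t}$ variable times the squared distance from $Z_t$ to $\cX_{t-1}$. Since $Z_t\perp\cK_{t-1}$ and $\ip{Z_t}{Z_{t-1}}=d_t^2$, that squared distance is $d_t^2-d_t^4/d_{t-1}^2$. Here $\cX_{-1}=\{0\}$ and $d_{-1}=\infty$. Consequently
\[
\theta_t^2=d_t^{-2}-d_{t-1}^{-2}+o_P(1).
\]
The matrices in $\cK_t$ have bounded rank, so \eqref{eq:inj} gives $\hat\theta_t=\theta_t+o_P(1)$. Thus
\begin{equation}\label{eq:Yt}
Y_t=\theta_tX+W_t/\sqrt m+o_P(1),\qquad\Theta_t=d_t^{-2}+o_P(1).
\end{equation}

We show by induction that $d_t^2\le e_t+o_P(1)$. This is clear for $t=0$. If it holds for $t$, then \eqref{eq:Yt} gives, in operator norm,
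\[
\lambda_t\overline Y_t=\lambda_tX+\sqrt{2/n}\,\Big(\sum_{j\le t}c_jW_j+c_{t+1}W_t'\Big)+o_P(1)
\]
for a random unit vector $(c_j)\in\R^{t+2}$. For a deterministic unit vector, the matrix in parentheses is standard Gaussian and independent of $x$. Apply Lemma \ref{lem:den} at all points of a sufficiently fine finite net of the unit sphere of $\R^{t+2}$. The matrices $W_j$ and $W_t'$ have norm $O(\sqrt n)$ with high probability, so the conclusion extends to the random vector. Hence $\cor(z_{t+1},x)\ge\sqrt{1-e_{t+1}}$ with high probability, and
\[
d_{t+1}^2\le\norm X_F^2\big(1-\cor(z_{t+1},x)^2\big)\le e_{t+1}+o_P(1).
\]
The last round gives $\cor(z_T,x)\ge p$.

There are $O(1)$ rounds. By the gap in (F1), each eigenvector $u^0$ is found to the required accuracy by $O(\log n)$ power iterations from a fresh random vector. A product with $\overline Y_t$ costs $O(n)$ queries, and the remaining steps of a round cost $O(n)$ queries in total. With direct access to $A$, one forms each $A^*(r_t)$ and $A(z_tz_t^\top)$ once, in $O(mn^2)$ operations. This dominates the running time.
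\end{proof}

\subsection{Proof of Theorem \ref{thm:ref}}
\begin{proof}
By scaling and symmetry, assume that $\norm x=1$ and $\norm{x^0-x}\le\delta_0$. Then $\phi=1+o_P(1)$. Let $S$ be the support of $x$, and let $J$ have rows $2m^{-1/2}(A_lx)^\top$. These rows are independent Gaussian vectors with covariance $\frac2m(I+xx^\top)$.

An $m\times k$ standard Gaussian matrix has least singular value at least $\sqrt m-\sqrt k-a$ with probability at least $1-e^{-a^2/2}$. Since $\alpha>\rho$, a union bound gives constants $0<\eta<1-\rho$ and $c_1>0$ such that, with high probability,
\begin{equation}\label{eq:cone}
\norm{Jh}\ge c_1\norm h\quad\text{whenever $h$ has at most $3\eta n$ nonzero entries outside }S.
\end{equation}
By \eqref{eq:inj}, $\norm J=O(1)$ and $\nabla f(x+h)=J^\top Jh+O(\norm h^2)$ for $\norm h\le1$. For $0<\mu'\le\norm J^{-2}$ we have $\norm{h-\mu'J^\top Jh}^2\le\norm h^2-\mu'\norm{Jh}^2$. So there are $\mu,c,\delta_1>0$ such that the gradient step contracts the error by the factor $1-2c$ whenever $h$ is as in \eqref{eq:cone} and $\norm h\le\delta_1$.

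Next consider thresholding a vector $z$ with $\norm{z-x}\le\delta_0\le\eta/2$. For large $n$ we have $\eta n/2\le s'-s\le2\eta n$. Let $D\subseteq S$ be the set of true indices that are discarded. At least $\eta n/2$ retained indices lie outside $S$, so
\[
z_i^2\le\frac{2\norm{z-x}^2}{\eta n}\le\frac{\delta_0}n\qquad(i\in D).
\]
Each $i\in D$ thus satisfies $|x_i|\le2\sqrt{\delta_0/n}$ or $|z_i-x_i|\ge\sqrt{\delta_0/n}$. By \eqref{eq:small}, $|D|\le\kappa_0n$ for large $n$, where $\kappa_0=\kappa(2\sqrt{\delta_0})+2\delta_0$. Therefore
\[
\norm{\mathcal H_{s'}(z)-x}\le\norm{z-x}+\norm{z_D}\le\big(1+\sqrt{2\kappa_0/\eta}\big)\norm{z-x}.
\]
Choose $\delta_0\le\delta_1/2$ so small that this factor is at most $1+c$ and $\kappa_0\le\eta$. Then $\mathcal H_{s'}(z)$ has at most $s'-s+|D|\le3\eta n$ nonzero entries outside $S$, so \eqref{eq:cone} applies. A full iteration contracts the error by $(1+c)(1-2c)\le1-c$, and induction finishes the proof.
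\end{proof}

\subsection{Proof of Theorem \ref{thm:half}}
\begin{proof}
Assume $\norm x=1$ and put $X=xx^\top$.

(a) Gaussian conditioning gives a standard Gaussian $W$, independent of $y$, with
\begin{equation}\label{eq:spike}
A^*(y)/\norm y=\big(\norm y-\ip WX\big)X+W .
\end{equation}
Apply (F1) with $\lambda=\sqrt{2\alpha}$. Up to sign, the leading unit eigenvector is $z=bx+\sqrt{1-b^2}\,u$, where $b^2\to1-1/(2\alpha)>0$. By rotation invariance, $u$ is uniform on the unit sphere of $x^\perp$. Hence
\[
\norm{\mathcal H_s(z)-bx}\le2\max_{|I|\le2s}\norm{u_I}=O_P\Big(\sqrt{\tfrac sn\log\tfrac{en}s}\Big)=o_P(1).
\]
The same holds if $z$ is computed to accuracy $o(1)$ by $O(\log n)$ power iterations. Start Algorithm \ref{alg:ref} from $\hat z=\mathcal H_s(z)/\norm{\mathcal H_s(z)}$, and apply Theorem \ref{thm:ref} with $\rho=0$ and $\kappa=0$.

(b) Let $D$ be the degree of $F$, and let $h_d$ be the orthonormal Hermite polynomials. Expanding $F$ in these polynomials gives $\E[F\mid x]=\E_0[FL_x]$, where
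\[
L_x=\sum_{d_1+\dots+d_m\le D/2}\ \prod_{l=1}^mh_{d_l}(y_l)\,h_{d_l}(\ip{A_l}X).
\]
With $x'$ an independent copy of $x$,
\begin{equation}\label{eq:ld}
\E_0(\E_xL_x)^2=\sum_{d\le D/2}\binom{m+d-1}d\E\ip x{x'}^{2d}.
\end{equation}

Let $N$ be the size of the intersection of the two supports. Expanding $N^d$ as a sum over $d$-tuples of indices gives $\E N^d\le(s^2/n+d)^d$. By Jensen's inequality, replacing the nonzero entries of $x$ and $x'$ by independent $\mathcal N(0,1/s)$ variables can only increase the moments in \eqref{eq:ld}. Using $\E[(\chi_N^2)^d\mid N]\le(N+2d)^d$ and Minkowski's inequality, we obtain
\[
\E\ip x{x'}^{2d}\le(2d-1)!!\,s^{-2d}(s^2/n+3d)^d .
\]
Since $(2d-1)!!\le2^dd!$ and $d\le\varepsilon s^2/(12n)$, the $d$th term of \eqref{eq:ld} is at most
\[
\Big[\frac{2(m+d)}n\Big(1+\frac{3dn}{s^2}\Big)\Big]^d\le\Big[\Big(1-\frac{11\varepsilon}6\Big)\Big(1+\frac\varepsilon4\Big)\Big]^d\le(1-\varepsilon)^d .
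\]
The sum is at most $1/\varepsilon$, and Cauchy--Schwarz completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AV} G. Arpino and R. Venkataramanan, \emph{Statistical-computational tradeoffs in mixed sparse linear regression}, COLT, 2023.
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi, \emph{The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices}, Adv. Math. \textbf{227} (2011).
\bibitem{BMN} R. Berthier, A. Montanari, and P.-M. Nguyen, \emph{State evolution for approximate message passing with non-separable functions}, Inf. Inference \textbf{9} (2020).
\bibitem{Bolt} E. Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys. \textbf{325} (2014).
\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, \emph{The estimation error of general first order methods}, COLT, 2020.
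\bibitem{CNL} J. Chen, M. K. Ng, and Z. Liu, \emph{Solving quadratic systems with full-rank matrices using sparse or generative priors}, IEEE Trans. Signal Process. \textbf{73} (2025).
\bibitem{CSX} Y. Chen, Y. Shen, and X. Xu, \emph{Approximate message passing with random initialization for phase retrieval}, arXiv:2608.01654.
\bibitem{Cosse} A. Cosse, \emph{Sparse recovery from quadratic equations, part II: hardness and incoherence}, arXiv:2412.19341.
\bibitem{DKWB} Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, \emph{Subexponential-time algorithms for sparse PCA}, Found. Comput. Math. \textbf{24} (2024).
\bibitem{DJM} D. L. Donoho, I. Johnstone, and A. Montanari, \emph{Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising}, IEEE Trans. Inform. Theory \textbf{59} (2013).
\bibitem{DR} C. Dwork and A. Roth, \emph{The algorithmic foundations of differential privacy}, Found. Trends Theor. Comput. Sci. \textbf{9} (2014).
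\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, \emph{Estimation in Gaussian noise: properties of the minimum mean-square error}, IEEE Trans. Inform. Theory \textbf{57} (2011).
\bibitem{HGD} S. Huang, S. Gupta, and I. Dokmani\'c, \emph{Solving complex quadratic systems with full-rank random matrices}, IEEE Trans. Signal Process. \textbf{68} (2020).
\bibitem{JTK} P. Jain, A. Tewari, and P. Kar, \emph{On iterative hard thresholding methods for high-dimensional M-estimation}, NeurIPS, 2014.
\bibitem{KU} P. J. Kamali and P. Urbani, \emph{Stochastic gradient descent outperforms gradient descent in recovering a high-dimensional signal in a glassy energy landscape}, arXiv:2309.04788.
\bibitem{MV} A. Montanari and R. Venkataramanan, \emph{Estimation of low-rank matrices via approximate message passing}, Ann. Statist. \textbf{49} (2021).
\bibitem{MW} A. Montanari and Y. Wu, \emph{Statistically optimal first order algorithms: a proof via orthogonalization}, Inf. Inference \textbf{13} (2024).
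\bibitem{Oymak} S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, \emph{Simultaneously structured models with application to sparse and low-rank matrices}, IEEE Trans. Inform. Theory \textbf{61} (2015).
\bibitem{RWYZ} C. Rashtchian, D. P. Woodruff, P. Ye, and H. Zhu, \emph{Average-case communication complexity of statistical problems}, COLT, 2021.
\bibitem{SSZ} C. Sch\"ulke, P. Schniter, and L. Zdeborov\'a, \emph{Phase diagram of matrix compressed sensing}, Phys. Rev. E \textbf{94} (2016).
\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht, \emph{Tight query complexity lower bounds for PCA via finite sample deformed Wigner law}, STOC, 2018.
\bibitem{WHH} J. Wen, Y. Hu, and M. Huang, \emph{Sparse signal recovery from quadratic systems with full-rank matrices}, arXiv:2507.07557.
\bibitem{WV} Y. Wu and S. Verd\'u, \emph{MMSE dimension}, IEEE Trans. Inform. Theory \textbf{57} (2011).
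\bibitem{XMZK} Y. Xu, A. Maillard, L. Zdeborov\'a, and F. Krzakala, \emph{Fundamental limits of matrix sensing: exact asymptotics, universality, and applications}, arXiv:2503.14121.
\end{thebibliography}
\end{document}
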